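\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{{\LARGE\bf A Direct Proof and a Correction of the Admission Control
Paradox for the Modified KRSS Network}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit Ye's theorem that a four-station Markovian
priority network can lose its stability when fewer jobs are admitted. We
prove the transience half of that theorem in full, and show that the
stability half is false as stated. Both facts follow from one criterion:
when all station loads are below one, the network is positive recurrent
with finite mean queue length if an explicit number $\kappa$ is less than
one, and transient if $\kappa>1$. The paradox itself survives. The proof
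is elementary and uses no fluid model. The case $\kappa=1$ is not decided.
\end{abstract}

\section{Introduction}

A multiclass queueing network need not respond monotonically to its
parameters. Cohen and Kelly (1990) showed this for routing options, and
Dumas (1997) found a priority network whose stability region is not
monotone. Ye (2007) gave an example for admission control. He added two
stations to the network of Kumar and Seidman (1990) and Rybko and Stolyar
(1992), known as the KRSS network. Heavy cross traffic makes the new
stations behave like the regulators of Humes (1994), so that turning this
traffic away can destabilize the system.

Ye's main theorem consists of a stability assertion and a transience
assertion. His argument passes to a fluid model. It then calls on a
Lyapunov theorem of Chen and Ye (2002), on the known instability of the
KRSS fluid model, and on two theorems that carry fluid behavior back to
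the queueing network; cf.\ Dai (1995, 1996). We work with the generator of
the Markov chain and need none of these results. The stability assertion
cannot be proved as stated, because it fails within Ye's own numerical
example. We replace it by a condition that is exact apart from one
borderline equality. The transience assertion is obtained under weaker
hypotheses than the original ones.

The tools are classical. Piecewise linear test functions for networks were
developed by Botvich and Zamyatin (1994) and Down and Meyn (1997), and Ye
also compares station workloads. Smoothing and exponentiating such
functions are standard devices; see Down and Meyn (1997), Hajek (1982) and
Fayolle, Malyshev and Menshikov (1995). So is correcting a test function
by a solution of Poisson's equation; cf.\ Kushner (1984). Our function for
transience is modeled on the workload of the virtual station of Dai and
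Vande Vate (1996). What we add is a choice of functions, of the same form
for stability and for transience, that reaches the threshold from both
sides.

Section 2 states the criterion and derives its consequences for Ye's
theorem. Section 3 contains the proof, and Section 4 compares it with the
original argument.

\section{Main Results and a Counter-example}

The {\it modified KRSS network} has four stations and eight job classes.
Jobs on route $A$ pass through the classes $1\to5\to2$, and jobs on route
$B$ through $3\to6\to4$. Jobs of classes 7 and 8 leave after one service.
Each station has a single non-idling server with the following preemptive
priorities.
\begin{center}
\begin{tabular}{cccl}
station & high priority & low priority & traffic intensity\\ \hline
1 & class 4 & class 1 & $\rho_1=\alpha_1m_1+\alpha_3m_4$\\
2 & class 2 & class 3 & $\rho_2=\alpha_1m_2+\alpha_3m_3$\\
3 & class 7 & class 5 & $\rho_3=\alpha_1m_5+\alpha_7m_7$\\
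4 & class 8 & class 6 & $\rho_4=\alpha_3m_6+\alpha_8m_8$
\end{tabular}
\end{center}
External arrivals are Poisson, with rates $\alpha_1,\alpha_3>0$ and
$\alpha_7,\alpha_8\ge0$. Class $k$ service times are exponential with mean
$m_k=1/\mu_k>0$, and all these primitives are independent. We write
$\rho<e$ when every $\rho_j<1$.

The vector $Q(t)$ of queue lengths is a Markov chain on $\mathbb Z_+^8$,
where coordinate 7 or 8 is held at zero if its arrival rate vanishes. The
chain is irreducible: service completions empty the network, and an empty
network can be filled in the order $(5,6)$, $(2,4)$, $(1,3,7,8)$. Put
$|q|=\sum_kq_k$ and $\bar Q=\lim_{t\to\infty}E|Q(t)|$.

Theorem 2.1 of Ye (2007)\footnote{All references to this paper are to its
arXiv version, math/0610784. We have not compared the journal text.}
assumes
\begin{equation}\label{eq-virtual}
\rho<e\quad\mbox{and}\quad\alpha_1m_2+\alpha_3m_4>1,
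\end{equation}
which forces $\alpha_1,\alpha_3>0$. It makes two assertions.
\begin{itemize}
\item[(Y1)] If $m_5/(1-\alpha_7m_7)>m_2$ and $m_6/(1-\alpha_8m_8)>m_4$,
then $Q$ is positive recurrent and $\bar Q<\infty$.
\item[(Y2)] If $m_5/(1-\alpha_7m_7)<m_1$ and $m_6/(1-\alpha_8m_8)<m_3$,
then $Q$ is transient and $\bar Q=\infty$.
\end{itemize}

To state our criterion, assume $\rho<e$ and define
\begin{align*}
\nu_A&=\mu_5(1-\alpha_7m_7), & \nu_B&=\mu_6(1-\alpha_8m_8),\\
d_A&=\min(\mu_2,\nu_A)-\alpha_1>0, & d_B&=\min(\mu_4,\nu_B)-\alpha_3>0,\\
g_A&=\frac1{m_3}\Big(m_2-\frac{1-\rho_2}{d_A}\Big)^+, &
g_B&=\frac1{m_1}\Big(m_4-\frac{1-\rho_1}{d_B}\Big)^+ .
\end{align*}
Informally, a backlog in classes 5 and 2 makes route $A$ drain at the net
rate $d_A$. Class 3 meanwhile receives only the capacity that class 2
leaves over, and grows at rate $g_Ad_A$. Clearing one job from route $A$
thus leaves $g_A$ jobs on route $B$, and a round trip multiplies a backlog
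by
\[
\kappa=g_Ag_B .
\]

\begin{thm}\label{thm-main}
Consider the modified KRSS network with $\rho<e$.

\noindent (1) If $\kappa<1$, then $Q$ is positive recurrent and
$\bar Q<\infty$.

\noindent (2) If $\kappa>1$, then $Q$ is transient and $\bar Q=\infty$.
\end{thm}

\begin{cor}\label{cor-ye}
Assume (\ref{eq-virtual}).

\noindent (1) If $m_5/(1-\alpha_7m_7)\ge m_2/(1-\alpha_3m_3)$ or
$m_6/(1-\alpha_8m_8)\ge m_4/(1-\alpha_1m_1)$, then $Q$ is positive
recurrent and $\bar Q<\infty$.

\noindent (2) If $m_5/(1-\alpha_7m_7)\le m_2$ and
$m_6/(1-\alpha_8m_8)\le m_4$, then $Q$ is transient and $\bar Q=\infty$.
In particular, (Y2) holds.
\end{cor}

\noindent{\bf Proof:} The first inequality in (1) gives
$m_2d_A\le1-\rho_2$, so $g_A=0$. The second gives $g_B=0$. In (2) we have
$d_A=\mu_2-\alpha_1$ and $d_B=\mu_4-\alpha_3$, so
\[
\kappa=\frac{\alpha_1\alpha_3}{(\mu_2-\alpha_1)(\mu_4-\alpha_3)} .
\]
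This exceeds one exactly when $\alpha_1m_2+\alpha_3m_4>1$. Comparing the
latter inequality with $\rho_1<1$ and $\rho_2<1$ gives $m_1<m_2$ and
$m_3<m_4$, so (Y2) is a special case. \hfill Q.E.D.\medskip

For the counter-example we use Ye's parameters:
\begin{gather*}
\alpha_1=\alpha_3=1,\qquad \alpha_7=\alpha_8=\alpha'\in[0,0.9),\\
m_1=m_3=0.2,\quad m_2=m_4=0.6,\quad m_5=m_6=0.1,\quad m_7=m_8=1 .
\end{gather*}
Condition (\ref{eq-virtual}) holds, $d_A=d_B=\min(2/3,\,9-10\alpha')$, and
$g_A=g_B=(3-1/d_A)^+$. By Theorem \ref{thm-main}, the network is transient
for $\alpha'<0.85$ and positive recurrent for $0.85<\alpha'<0.9$. This
confirms the paradox. At $\alpha'=0.84$, however,
\[
\frac{m_5}{1-\alpha_7m_7}=\frac{m_6}{1-\alpha_8m_8}=0.625>0.6=m_2=m_4,
\qquad \kappa=\frac{16}9 .
\]
The hypotheses of (Y1) hold and the network is transient. Hence {\it (Y1)
is false}.

\section{Drift Inequalities and Proof of Theorem \ref{thm-main}}

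\subsection{Drift Inequalities}

Let $L$ be the generator of $Q$. Thus $Lf(q)$ is the sum of $f(q')-f(q)$
over the possible jumps $q\to q'$, weighted by their rates. The total rate
is bounded. We say that $f$ has {\it bounded jumps} if these differences
are uniformly bounded, in which case $Lf$ is bounded too. The letter $C$
stands for constants that do not depend on the state. In $C/K$, $C/n$ and
$C/N$, the constant does not depend on the denominator either.

The following lemma is standard, and we include its short proof.

\begin{lem}\label{lem-drift}
Let $\delta>0$ and $0<\eta<1$.

\noindent (1) Let $\ell_1,\dots,\ell_k$ be linear functions whose maximum
$M$ satisfies $|q|\le CM$. Suppose that, at every state and for every $i$,
either $L\ell_i\le-\delta$ or $\ell_i\le\eta M$. Then $Q$ is positive
recurrent and $\bar Q<\infty$.

\noindent (2) Let $h$ have bounded jumps, let $Lh\ge\delta$ on a set $D$,
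and let $\sigma$ be the exit time from $D$. There is $\theta>0$ such that,
for all states $q$ and all real $b$,
\[
P_q\big(\sigma<\infty,\ h(Q(\sigma))\le b\big)\le e^{-\theta(h(q)-b)} .
\]
\end{lem}

\noindent{\bf Proof:} If $f$ has bounded jumps and $|\theta|\le1$,
Taylor's formula gives $Le^{\theta f}\le(\theta Lf+C\theta^2)e^{\theta f}$.

For (1), take $V=\sum_ie^{\theta\ell_i}$ with $\theta>0$ small. A term
with $\ell_i\le\eta M$ is at most $V^\eta$, so
\[
LV\le-\tfrac12\theta\delta V+CV^\eta\le-\tfrac14\theta\delta V+C .
\]
Dynkin's formula applies because $|Q(t)|-|Q(0)|$ is at most the Poisson
number of arrivals. Hence $EV(Q(t))$ is bounded in $t$, and so is an
exponential moment of $|Q(t)|$. An irreducible chain with tight marginals
is positive recurrent, and uniform integrability gives $\bar Q<\infty$.

For (2), $Le^{-\theta h}\le0$ on $D$ when $\theta>0$ is small. Apply
optional stopping to the nonnegative supermartingale
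$e^{-\theta h(Q(t\wedge\sigma))}$. \hfill Q.E.D.\medskip

We use the linear functions
\begin{align*}
X&=q_5+q_2, & Y&=q_6+q_4,\\
A&=q_1+X, & B&=q_3+Y,\\
A^*&=q_1+q_5+\mu_5m_7q_7, & B^*&=q_3+q_6+\mu_6m_8q_8,\\
W_2&=m_3q_3+m_2A, & W_1&=m_1q_1+m_4B .
\end{align*}
Here $A$ and $B$ count the jobs on the two routes, while $W_1$, $W_2$,
$m_5A^*$ and $m_6B^*$ are the total workloads of the four stations.
Exchanging the routes exchanges the two columns. Every definition or
statement for one route is understood to include its mirror image.

The workload of station $j$ has drift $\rho_j-1$ when the station is busy,
and $\rho_j$ when it is idle. Thus
\begin{equation}\label{eq-drifts}
\begin{aligned}
LW_2&=-(1-\rho_2)+\one\{q_2=q_3=0\},\\
LA^*&=\alpha_1-\nu_A+\mu_5\one\{q_5=q_7=0\},\\
LA&=\alpha_1-\mu_2+\mu_2\one\{q_2=0\},
\end{aligned}
\end{equation}
the last line being immediate. In each part of the proof we choose a
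number $\gamma_A$ near $g_A$ and a substitute $\hat A$ for $A$. We then
set $c_A=m_2-m_3\gamma_A$ and
\begin{equation}\label{eq-f}
f_A=\frac{W_2-c_A\hat A}{m_3}=q_3+\gamma_AA-\frac{c_A}{m_3}(\hat A-A).
\end{equation}
The mirror images are $c_B=m_4-m_1\gamma_B$ and
$f_B=(W_1-c_B\hat B)/m_1$.

\subsection{Proof of the Theorem}

\noindent{\bf Proof of Theorem \ref{thm-main} (1):} Choose
$\gamma_A\in(g_A,m_2/m_3)$ and $\gamma_B\in(g_B,m_4/m_1)$ with
$\gamma_A\gamma_B<1$. Then $0<c_Ad_A<1-\rho_2$. Let $\hat A=A$ if
$\mu_2\le\nu_A$, and $\hat A=A^*$ otherwise. By (\ref{eq-drifts}),
$L\hat A\ge-d_A$ everywhere. Since $\hat A-A\le\mu_5m_7q_7$, (\ref{eq-f})
gives
\begin{equation}\label{eq-lower}
q_3+\gamma_AA\le f_A+Cq_7,\qquad q_1+\gamma_BB\le f_B+Cq_8 .
\end{equation}
Put $s=(\gamma_A\gamma_B)^{1/4}<1$, and let $M$ be the maximum of the six
linear functions
\[
\sqrt{\gamma_B}\,f_A,\quad s\sqrt{\gamma_A}\,A^*,\quad Kq_7,\qquad
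\sqrt{\gamma_A}\,f_B,\quad s\sqrt{\gamma_B}\,B^*,\quad Kq_8 ,
\]
with $K>0$ to be chosen. By (\ref{eq-lower}), $|q|\le CM$. By symmetry it
is enough to examine the first three functions.
\begin{itemize}
\item We have $m_3Lf_A\le c_Ad_A-(1-\rho_2)<0$ unless $q_2=q_3=0$. In that
case $A\le\hat A\le A^*$, so
$\sqrt{\gamma_B}\,f_A\le\sqrt{\gamma_B}\,\gamma_AA^*
=s^2\sqrt{\gamma_A}\,A^*\le sM$.
\item We have $LA^*=\alpha_1-\nu_A<0$ unless $q_5=q_7=0$. In that case
$A^*=q_1\le f_B+Cq_8$, so $s\sqrt{\gamma_A}\,A^*\le(s+C/K)M$.
\item We have $Lq_7=\alpha_7-\mu_7<0$ unless $Kq_7=0$.
\end{itemize}
Take $K$ so large that $\eta=s+C/K<1$, and apply Lemma \ref{lem-drift}
(1). \hfill Q.E.D.\medskip

\noindent{\bf Proof of Theorem \ref{thm-main} (2):} We construct a
function with positive drift outside a finite set. Choose
$\gamma_A\in(0,g_A)$ and $\gamma_B\in(0,g_B)$ with $\gamma_A\gamma_B=1$.
This time $c_Ad_A>1-\rho_2$.

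For $\hat A$ we take a smoothed maximum of $A$ and $A^*$. Let
$\phi_n(z)=\int_0^z\min(u^+/n,1)\,du$. Then $z^+-n\le\phi_n(z)\le z^+$,
and $\phi_n'$ is Lipschitz with constant $1/n$. For each linear function
$\ell$ we therefore have
\begin{equation}\label{eq-taylor}
L\phi_n(\ell)\le\phi_n'(\ell)\,L\ell+C/n .
\end{equation}
Set $\hat A=A^*+\phi_n(A-A^*)$. It has bounded jumps, and since
$A-A^*=q_2-\mu_5m_7q_7$,
\begin{equation}\label{eq-hat}
-n\le\hat A-A\le\mu_5m_7q_7 .
\end{equation}
With $w=\phi_n'(A-A^*)\in[0,1]$, (\ref{eq-taylor}) gives
$L\hat A\le wLA+(1-w)LA^*+C/n$. Suppose that $X\ge n$. If $w>0$, then
$q_2>0$ and so $LA\le-d_A$. If $w<1$, then
$q_2-\mu_5m_7q_7<n\le q_2+q_5$, so $q_5+q_7>0$ and $LA^*\le-d_A$. Thus
$L\hat A\le-d_A+C/n$ on $\{X\ge n\}$. Fixing $n$ large, we obtain
$\varepsilon>0$ such that
\begin{equation}\label{eq-key}
-c_AL\hat A\ge1-\rho_2+\varepsilon\quad\mbox{on }\{X\ge n\},
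\end{equation}
and likewise for route $B$. The rest of the proof has three steps.

\medskip\noindent{\it Step 1. There are $\delta,r>0$ and a function $F$,
unbounded above and with bounded jumps, such that $LF\ge\delta$ outside}
\[
S=\{q:\ X+Y+q_7+q_8\le r\}.
\]
By (\ref{eq-drifts}) and (\ref{eq-key}), there is $\delta>0$ with
$\gamma_BLf_A\ge2\delta$ on $\{X\ge n\}$ and $Lf_B\ge2\delta$ on
$\{Y\ge n\}$. Let $F_0=\max(\gamma_Bf_A,f_B)$. The drift of a maximum is
at least the drift of a function that attains it. So $LF_0<2\delta$ is
possible only if $\gamma_Bf_A\ge f_B$ and $X<n$, or $f_B\ge\gamma_Bf_A$
and $Y<n$. By (\ref{eq-f}), (\ref{eq-hat}) and $\gamma_A\gamma_B=1$,
\[
\big|(\gamma_Bf_A-f_B)-(X-\gamma_BY)\big|\le C(1+q_7+q_8).
\]
In both exceptional cases, therefore, $X+Y\le C(1+q_7+q_8)$. Now put
\[
F=F_0-K\phi_N(q_7)-K\phi_N(q_8).
\]
For $k=7,8$, (\ref{eq-taylor}) and $\phi_N'(0)=0$ give
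\[
L\phi_N(q_k)\le-(\mu_k-\alpha_k)\one\{q_k\ge N\}+C/N .
\]
Choose $K$ with $K(\mu_k-\alpha_k)\ge\sup|LF_0|+2\delta$ for both $k$, and
then $N$ with $2KC/N\le\delta$. Then $LF\ge\delta$ unless $q_7,q_8<N$ and
$X+Y\le C(1+2N)$. These states lie in $S$ for large $r$. Finally,
$F\ge f_B=q_1$ when only class 1 is present, so $F$ is unbounded above.

\medskip\noindent{\it Step 2. For $k=1,3$, let $\tau_k$ be the first time
$t\ge0$ with $Q_k(t)=0$. Then the function}
\[
U_k(q)=E_q\int_0^{\tau_k}\one_S(Q(t))\,dt
\]
{\it is bounded.} By symmetry, take $k=1$. Let $\Delta=m_2m_4-m_1m_3$.
From $\gamma_B<m_4/m_1$ we get $\gamma_A>m_1/m_4$, and hence
$\Delta>m_4c_A>0$. Consider
\[
G=m_4W_2-m_3W_1-\Delta\hat A=m_1m_3X-m_3m_4Y-\Delta(\hat A-A).
\]
By the first expression, (\ref{eq-drifts}) and (\ref{eq-key}), we have
$LG\ge m_3(1-\rho_1)>0$ when $q_1>0$ and $X\ge n$. By the second
expression and (\ref{eq-hat}), $G$ is at most some constant $b$ on
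$S\cup\{X<n\}$.

Call a state {\it good} if $q_1>0$, $q_5=j$ and $q_2=q_4=q_6=q_7=q_8=0$.
At such a state $G=m_1m_3j$. Apply Lemma \ref{lem-drift} (2) to $G$ on
$D=\{q_1>0,\ G>b\}$. A visit to $S$ before $\tau_1$ requires an exit from
$D$ with $G\le b$. We can therefore fix $j$ so large that, from every good
state, such a visit has probability at most $1/2$.

From any $q\in S$ with $q_1>0$, the following jumps lead to a good state
and keep $q_1$ positive. Serve all jobs of classes 7 and 8, then of
classes 5 and 6, then of classes 2 and 4. After that, repeat $j$ times a
class 1 arrival followed by a class 1 service completion. These are at
most $2r+2j$ jumps, each with rate bounded away from zero. With
probability at least some $p>0$, independent of $q$, they are the first
jumps of the chain and all occur within one unit of time.

Start a trial of unit length at the first visit to $S$, another at the
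first time in $S$ after that trial ends, and so on until $\tau_1$. The
trials cover all the time spent in $S$ before $\tau_1$. By the strong
Markov property, each trial is the last with conditional probability at
least $p/2$. Hence $U_1\le2/p$.

\medskip\noindent{\it Step 3. We correct the drift of $F$ on $S$.}
Conditioning on the first jump gives $LU_k=-\one_S$ on $\{q_k>0\}$. Let
\[
U=u_1U_1+u_3U_3,\qquad\mbox{where } u_k=\frac{q_k}{1+|q|}.
\]
The function $U$ is bounded, and $u_kLU_k=-u_k\one_S$ at every state. A
jump changes $u_k$ by at most $C/(1+|q|)$, and on $S$ we have
$0\le1-u_1-u_3\le(1+r)/(1+|q|)$. Since $U_1$ and $U_3$ are bounded, it
follows that
\[
|LU+\one_S|\le\frac C{1+|q|}.
\]
By Step 1, the function $H=F-(\delta+\sup|LF|)\,U$ thus satisfies
$LH\ge\delta/2$ outside a finite nonempty set $S_0$. It has bounded jumps
and is unbounded above. Start the chain at a state where
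$H>\max_{S_0}H$. By Lemma \ref{lem-drift} (2), it reaches $S_0$ with
probability less than one. The irreducible chain $Q$ is therefore
transient. Hence $|Q(t)|\to\infty$ almost surely, and $\bar Q=\infty$ by
Fatou's lemma. \hfill Q.E.D.

\section{Discussion and Concluding Remarks}

The counter-example shows where the original argument for (Y1) breaks
down. At $\alpha'=0.84$, start the fluid model with only classes 1 and 6
present. Class 6 drains at rate $0.6$. Class 4 stays empty, but it uses
$96\%$ of station 1, and class 1 grows at rate $0.8$. Ye's test functions
$f_2$ and $f_3$ are then equal and both increase, which the non-strict
comparisons between them do not exclude. In our proof the factor $s<1$
makes the comparisons strict, and this is where $\kappa<1$ is needed.

The original argument for (Y2) is shorter on the page than ours, but it is
incomplete. It concludes that some solution of the fluid equations leaves
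zero. The criterion of Dai (1996), to which it refers, requires this of
every fluid limit. The fluid equations alone cannot supply that, since
they also have the zero solution when $\rho<e$. Step 2 above provides the
missing information: the random network does not linger near states in
which only classes 1 and 3 hold jobs, as long as one of these two queues
is long.

Since $\kappa$ is nonincreasing in $\alpha_7$ and $\alpha_8$, admitting
more cross traffic can only move the network towards the stable side of
the threshold while $\rho<e$. We have not decided the case $\kappa=1$, and
we make no claim about Ye's second example, the modified Lu--Kumar
network.

\begin{thebibliography}{99}

\bibitem{BZ} Botvich, D.D. and Zamyatin, A.A. (1994). Ergodicity of a
conservative communications network. {\it Discrete Mathematics and
Applications}, {\bf 4}, 479--493.

\bibitem{CY} Chen, H. and Ye, H.Q. (2002). Piecewise linear Lyapunov
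function for the stability of multiclass priority fluid networks.
{\it IEEE Transactions on Automatic Control}, {\bf 47}, 564--575.

\bibitem{CK} Cohen, J.E. and Kelly, F.P. (1990). A paradox of congestion
in a queuing network. {\it Journal of Applied Probability}, {\bf 27},
730--734.

\bibitem{D95} Dai, J.G. (1995). On positive Harris recurrence of
multiclass queueing networks: a unified approach via fluid limit models.
{\it Annals of Applied Probability}, {\bf 5}, 49--77.

\bibitem{D96} Dai, J.G. (1996). A fluid limit model criterion for
instability of multiclass queueing networks. {\it Annals of Applied
Probability}, {\bf 6}, 751--757.

\bibitem{DV} Dai, J.G. and Vande Vate, J.H. (1996). Global stability of
two-station queueing networks. In {\it Stochastic Networks: Stability and
Rare Events} (P. Glasserman, K. Sigman and D. Yao, eds.), 1--26. Springer.

\bibitem{DM} Down, D. and Meyn, S.P. (1997). Piecewise linear test
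functions for stability and instability of queueing networks.
{\it Queueing Systems}, {\bf 27}, 205--226.

\bibitem{Du} Dumas, V. (1997). A multiclass network with non-linear,
non-convex, non-monotonic stability conditions. {\it Queueing Systems},
{\bf 25}, 1--43.

\bibitem{FMM} Fayolle, G., Malyshev, V.A. and Menshikov, M.V. (1995).
{\it Topics in the Constructive Theory of Countable Markov Chains}.
Cambridge University Press.

\bibitem{Ha} Hajek, B. (1982). Hitting-time and occupation-time bounds
implied by drift analysis with applications. {\it Advances in Applied
Probability}, {\bf 14}, 502--525.

\bibitem{Hu} Humes, C. (1994). A regulator stabilization technique:
Kumar--Seidman revisited. {\it IEEE Transactions on Automatic Control},
{\bf 39}, 191--196.

\bibitem{KS} Kumar, P.R. and Seidman, T.I. (1990). Dynamic instabilities
and stabilization methods in distributed real-time scheduling of
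manufacturing systems. {\it IEEE Transactions on Automatic Control},
{\bf 35}, 289--298.

\bibitem{Ku} Kushner, H.J. (1984). {\it Approximation and Weak Convergence
Methods for Random Processes}. MIT Press.

\bibitem{RS} Rybko, A.N. and Stolyar, A.L. (1992). Ergodicity of
stochastic processes describing the operation of open queueing networks.
{\it Problemy Peredachi Informatsii}, {\bf 28}(3), 3--26.

\bibitem{Ye} Ye, H.Q. (2007). A paradox for admission control of
multiclass queueing network with differentiated service. {\it Journal of
Applied Probability}, {\bf 44}, 321--331. arXiv:math/0610784.

\end{thebibliography}

\end{document}
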